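\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\cube}{\{\pm1\}^N}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normf}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator*{\Prob}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Adv}{Adv}
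\DeclareMathOperator{\polylog}{polylog}

\title{Sharp lower bounds for semidefinite programming\\ at the Kesten--Stigum and other spectral thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two classical spectral thresholds are \emph{exact} barriers for semidefinite programming. Below the Kesten--Stigum threshold, no semidefinite relaxation of size $2^{o(n)}$ has a noticeably larger value on the sparse stochastic block model than on an Erd\H{o}s--R\'enyi graph. For the Sherrington--Kirkpatrick Hamiltonian, no such relaxation improves on the largest eigenvalue by a constant factor. We also show that the rank $d^{3/2}$, which fast spectral algorithms reach for random order-3 tensors, is the limit for certificates from any polynomial-size relaxation, up to logarithmic factors.

The two sharp bounds apply to sum-of-squares of linear degree. To our knowledge, earlier ones reached degree two for the block model and degree $n^{\delta}$ for the spin glass.

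The main ingredient is a structure theorem. After an \emph{arbitrarily small} constant amount of noise, every bounded positive semidefinite function on the hypercube is exponentially close to a sum of squares whose degree is an arbitrarily small fraction of the dimension.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}

Many guarantees for average-case problems were first proved by semidefinite programming and later matched by an eigenvector computation. Overcomplete tensor decomposition is a model example. The input is
\begin{equation}\label{eq:tensor}
\mathbf T=\sum_{i\in[n]}a_i^{\otimes3}\in(\R^d)^{\otimes 3},
\end{equation}
where the $a_i$ are independent uniform unit vectors. Sum-of-squares recovers the components when $n\le d^{3/2}/\polylog d$ \cite{GM15,MSS16}. Building on \cite{HSSS16}, Ding, d'Orsi, Liu, Steurer and Tiegel \cite{DLST22} reached the same rank with a fast spectral algorithm. Such results leave open the converse question: \emph{could a larger or better designed semidefinite program go further than the spectral algorithm?}

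The question is most demanding when spectral algorithms stop at an explicit constant, since a lower bound may then lose nothing. The two standard examples are the Kesten--Stigum threshold for community detection \cite{DKMZ11} and the eigenvalue bound for the Sherrington--Kirkpatrick model. Low-degree polynomials predict that neither can be improved efficiently \cite{HS17,BKW20}, but such predictions can be wrong \cite{Mao26}. We prove both predictions for all semidefinite relaxations of subexponential size. We then answer the question for tensors.

A nonempty convex set $K\subseteq\R^s$ has \emph{size at most $m$} if it is an affine image of an affine section of the cone of $m\times m$ positive semidefinite matrices. The set $K$ is arbitrary but fixed, and the instance determines the objective. We write
\[
\val_K(u)=\sup_{v\in K}\iprod{u,v}.
\]
This is the model of \cite{LRS15}. The degree-$2k$ sum-of-squares relaxation in $n$ Boolean variables has size at most $(en/k)^k$. A lower bound against size $e^{\Omega(n)}$ therefore applies to degree $\Omega(n)$.

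A \emph{block model} is given by an average degree $d>0$, a distribution $\pi$ of full support on $[q]$, and a symmetric nonnegative $q\times q$ matrix $\Gamma$ with $\sum_b\Gamma_{ab}\pi_b=1$ for all $a$. The $n$ vertices receive independent labels $x_u\sim\pi$, and each pair $uv$ is then an edge independently with probability $d\,\Gamma_{x_ux_v}/n$. Let $\lambda$ be the spectral radius of the matrix $((\Gamma_{ab}-1)\pi_b)_{a,b}$. Polynomial-time algorithms based on non-backtracking walks find the communities when $d\lambda^2>1$ \cite{BLM15,AS18}. This is the Kesten--Stigum threshold.

The semidefinite programs that reach this threshold use short paths of the graph as well as single edges \cite{BMR21,DDNS21}, so we allow objectives of that kind. Let $\cF_r$ be the set of connected subgraphs of the complete graph on $[n]$ with between $1$ and $r$ edges. Let $\one_G\in\{0,1\}^{\cF_r}$ indicate those contained in $G$. For $r=1$ this is the adjacency vector.

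\begin{theorem}[Kesten--Stigum threshold]\label{thm:ks}
Fix a block model with $d\lambda^2<1$, an integer $r\ge1$ and $\e>0$. There is $c>0$ such that, for all large $n$ and every $K\subseteq[-1,1]^{\cF_r}$ of size at most $e^{cn}$,
\[
\E_{G\sim\text{\rm block model}}\val_K(\one_G)\ \le\ \E_{G\sim G(n,d/n)}\val_K(\one_G)+\e n .
\]
\end{theorem}

In other words, whatever structure the relaxation finds in the block model, it also reports in a graph with no communities. Two special cases concern familiar refutation problems.

\begin{corollary}\label{cor:graphs}
Fix $d>1$, an integer $q>1+\sqrt d$ and $\e>0$. There is $c>0$ such that, with high probability over $G\sim G(n,d/n)$, sum-of-squares of degree $cn$ has value at least $(1-\e)|E(G)|$ for Max-$q$-Cut, and at least $\big(\frac1{1+\sqrt d}-\e\big)n$ for maximum independent set.
\end{corollary}

For $d>2q\log q$, the first moment method shows that with high probability every $q$-coloring violates a constant fraction of the edges. The exact relaxation has size at most $q^n$. Thus the size bound in Theorem~\ref{thm:ks} is optimal up to the value of $c$.

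Next, let $W$ be an $n\times n$ GOE matrix, scaled so that its largest eigenvalue tends to $2$. The maximum of $x^\top Wx$ over $x\in\{\pm1\}^n$ is about $1.526\,n$, while the largest eigenvalue certifies only $(2+o(1))n$; see \cite{BKW20}.

\begin{theorem}[Sherrington--Kirkpatrick model]\label{thm:sk}
For every $\e>0$ there is $c>0$ with the following property. If $K$ has size at most $e^{cn}$ and contains $xx^\top$ for all $x\in\{\pm1\}^n$, then $\val_K(W)\ge(2-\e)n$ with high probability.
\end{theorem}

We return to tensors. The analyses in \cite{GM15,MSS16} rest on a certificate that $\iprod{\mathbf T,x^{\otimes3}}\le1+o(1)$ for all unit vectors $x$.

\begin{theorem}[Overcomplete tensors]\label{thm:tensor}
There are absolute constants $c,C>0$ with the following property. Let $d^{3/2}\le n\le d^2$ and $m\ge d$, and let $\mathbf T$ be as in \eqref{eq:tensor}. If $K$ has size at most $m$ and contains $x^{\otimes3}$ for all unit $x\in\R^d$, then with high probability
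\[
\val_K(\mathbf T)\ \ge\ c\left(\frac{n}{d^{3/2}\,\log d\,\sqrt{\log m}}\right)^{1/2}-C\log d .
\]
\end{theorem}

So no relaxation of size $m$ certifies any constant bound once $n\ge d^{3/2}\sqrt{\log m}\,\log^4d$. Up to logarithmic factors, this matches the rank in \cite{DLST22} when $m$ is polynomial. When $\log m=\tilde\Theta(\ell)$, it matches the rank $d^{3/2}\sqrt\ell$ reached for Boolean components in \cite{JMX26}. A lower bound for low-degree polynomials was proved in \cite{Wein23}.

The sharp results follow from a statement that makes no reference to optimization. Let $U_\rho$ be the noise operator on $\cube$, which flips each bit with probability $(1-\rho)/2$. Call $Q\colon\cube\to\R^{m\times m}$ \emph{admissible of order $m$} if $Q(y)\succeq0$ and $\tr Q(y)\le1$ for all $y$.

\begin{theorem}[Small noise creates sums of squares]\label{thm:main}
For all $\rho,\alpha\in(0,1)$ there are $\beta>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and all $m$. For every admissible $Q$ of order $m$ there is a matrix polynomial $L$ with $m$ rows and degree at most $\alpha N$ such that, for uniform $y$,
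\[
\Big(\E_y\normf{U_\rho Q(y)-L(y)L(y)^\top}^4\Big)^{1/4}\le m\,e^{-\beta N}.
\]
\end{theorem}

The point is that $\rho$ may be arbitrarily close to $1$ while $\alpha$ is arbitrarily close to $0$. The statement fails at $\rho=1$, as the function $(1+y_1\cdots y_N)/2$ shows.

To our knowledge, the earlier semidefinite lower bounds at the Kesten--Stigum threshold concern degree two in the labels \cite{BKM19,BMR21}. For independent sets in $G(n,d/n)$, Kothari, Potechin and Xu \cite{KPX24} obtained a value of order $n/(k^4\sqrt d)$ at constant degree $k$. For the Sherrington--Kirkpatrick model, the value $2$ was established for sum-of-squares of degree two \cite{MS16}, four \cite{MRX20,KB21} and $n^\delta$ \cite{GJJPR20}. Hopkins et al.\ \cite{HKPRSS17} conjectured a general relation between sum-of-squares and low-degree polynomials, for problems whose solutions survive the resampling of almost the entire input. A sharp threshold does not survive that much noise.

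The closest work on general relaxations starts with Lee, Raghavendra and Steurer \cite{LRS15}, who approximate the factors of a semidefinite factorization by low-degree squares. Brown-Cohen and Raghavendra \cite{BR19} used planted distributions to bound general linear programs on random instances. Exponential semidefinite lower bounds were recently proved for the matching polytope \cite{OAI26}, for constraint satisfaction by Kothari and Lin \cite{KL26}, and through bounded independence in \cite{BI26}. The idea of using noise on semidefinite factors appears in \cite{KL26}, and we claim no priority for our heavy-noise step (Theorem~\ref{thm:heavy}). Our main contributions are the passage to arbitrarily small noise and the sharp thresholds that follow from it.

Our theorems concern the values of relaxations. They do not cover arbitrary algorithms or, in general, constraints that depend on the instance. In particular, Theorem~\ref{thm:tensor} rules out certificates and not every method of decomposition. The constant $\beta$, and hence $c$ in the two sharp theorems, is extremely small.

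\section{Preliminaries}\label{sec:prelim}

\paragraph{Organization.} Section~\ref{sec:techniques} gives an informal overview. Section~\ref{sec:framework} states the general results, which are proved in Sections~\ref{sec:heavy}, \ref{sec:small} and~\ref{sec:transfer}. Section~\ref{sec:apps} applies them to the three problems. Appendix~\ref{sec:facts} lists the standard probabilistic facts that we use.

\paragraph{Notations for matrices.} We write $\norm\cdot$ for the Euclidean norm of a vector and $\normf\cdot$ for the Frobenius norm of a matrix. If $0\preceq A\preceq B$ and $0<\tau\le1$, then $A^\tau\preceq B^\tau$ (the L\"owner--Heinz inequality). If $K$ and $K'$ have sizes at most $m$ and $m'$ and intersect, then $K\cap K'$ has size at most $m+m'$. The unit ball of $\R^s$ has size at most $s+1$.

\paragraph{Notations for the hypercube.} An \emph{$\eta$-correlated copy} of a sign is its product with an independent sign of mean $\eta$. For $\eta\in[0,1]^N$ we put $U_\eta Q(y)=\E[Q(z)\mid y]$, where the $z_j$ are independent $\eta_j$-correlated copies of the $y_j$. The operator $U_\rho$ is the case where all $\eta_j$ equal $\rho$. These operators do not increase degree.

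A product distribution $\mu$ on $\cube$ is \emph{$\kappa$-balanced} if each coordinate takes each value with probability at least $\kappa>0$. If its means are $\theta_j$, we put $\chi_j=(y_j-\theta_j)/(1-\theta_j^2)^{1/2}$ and $\chi_S=\prod_{j\in S}\chi_j$. These products are an orthonormal basis of $L^2(\mu)$, and $\chi_j^2\le1/\kappa$. For a matrix- or vector-valued function $F$ we write $\norm F_{q,\mu}=(\E_\mu\normf{F}^q)^{1/q}$, and we omit $\mu$ when it is uniform. For real $0<D\le N$, at most $(eN/D)^D$ subsets of $[N]$ have cardinality at most $D$.

\paragraph{Notations for probability.} Logarithms are natural. ``With high probability'' means with probability $1-o(1)$. The \emph{degree-$D$ advantage} of a distribution $\cP$ on $\cube$ is
\[
\Adv_D(\cP)=\sup\Big\{\E_{\cP}f:\ \deg f\le D,\ \norm f_2\le1\Big\}.
\]

\section{Techniques}\label{sec:techniques}

\paragraph{Certificates are positive semidefinite functions.}
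Suppose that the instance is a uniform string $y$, the objective is a low-degree function $\Psi(y)$, and the relaxation certifies a bound $B$. By duality there are positive semidefinite matrices with
\[
B-\iprod{\Psi(y),v}=\tr\big(Q(y)X_v\big)\qquad\text{for all }v\in K .
\]
If $Q$ were close to $LL^\top$ for a low-degree $L$, this would be an approximate identity between low-degree polynomials. It would then persist under any planted distribution of small advantage. The right side would stay nonnegative, so planted instances could not have value above $B$. We know nothing about $Q$, but we may apply $U_\rho$ to both sides. This weakens the planted signal, and so a sharp threshold requires $\rho\to1$.

\paragraph{A square root under heavy noise.}
We build a Gram matrix for $U_\eta Q$ one coordinate at a time and track a weighted Schatten $(1+\tau)$-norm. The induction follows the pattern of matrix hypercontractivity \cite{BRW08}. Averaging over a coordinate gains an amount proportional to $\tau$, and taking the square root costs an amount proportional to $\eta^2$. Returning to the trace at degree $\alpha N$ requires $\tau\lesssim1/\log(1/\alpha)$. This step therefore works only for $\eta^2\lesssim1/\log(1/\alpha)$, which destroys most of the signal.

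\paragraph{From heavy noise to small noise.}
One accurate observation of $y$ can be simulated from many weak ones, as in stochastic localization \cite{Eld13}. We eliminate the weak observations one at a time. Each time, we apply the heavy-noise theorem to the \emph{Gram matrix} produced in the previous step, under the posterior distribution of $y$. This Gram matrix is exponentially large, so the degree must grow by a factor $O(\log(1/\alpha))$ in each step. Counting backwards from the final degree, step $r$ has $\log(1/\alpha_r)\approx r\log r$ and tolerates $\eta_r^2\approx1/(r\log r)$. The series $\sum_r1/(r\log r)$ diverges. A constant number of steps thus reaches any $\rho<1$.

\paragraph{Compressing the instance to $O(n)$ bits.}
Theorem~\ref{thm:main} needs small advantage up to a degree linear in $N$. Our instances have about $n^2$ entries, while their advantage is small only up to degree about $n$. We therefore condition on most of the randomness. For graphs we fix a sparse random supergraph, and $y$ selects edges from it. For Gaussian matrices we fix a constant number of candidates for each row, and $y$ selects one of them. In both cases $N=\Theta(n)$, and the threshold moves by an arbitrarily small amount.

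\section{Lower bounds via noisy sums of squares}\label{sec:framework}

Theorem~\ref{thm:main} is proved by iterating the following statement.

\begin{theorem}[Heavy noise]\label{thm:heavy}
Let $\mu$ be a $\kappa$-balanced product distribution on $\cube$, and let $0<D\le N$. Suppose that
\[
\eta_j^2\le\frac{10^{-7}\kappa^2}{\log(e^2N/D)}\qquad\text{for all }j .
\]
For every admissible $Q$ of order $m$ there is a matrix polynomial $L$ of degree at most $D$ with
\[
\norm{U_\eta Q-LL^\top}_{4,\mu}\le15\,m\,e^{-D/2}
\qquad\text{and}\qquad
\max_y\normf{L(y)}^2\le\Big(\frac{eN}{\kappa D}\Big)^D .
\]
\end{theorem}

Either approximation theorem gives a bound on relaxations through the next result.

\begin{theorem}[Transfer to planted distributions]\label{thm:transfer}
Suppose that for every admissible $Q$ of order at most $m+1$ there is $L$ of degree at most $D$ with $\norm{U_\rho Q-LL^\top}_4\le\e$. Let $K$ be a subset of the unit ball of $\R^s$ of size at most $m$. Let $\Psi\colon\cube\to\R^s$ have degree at most $D$ and satisfy $\norm{\Psi(y)}\le\Lambda$ for all $y$. Suppose that $\val_K(\Psi(y))>B$ with probability $\delta<1$ for uniform $y$. Then every distribution $\cP$ on $\cube$ satisfies
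\[
\E_{y\sim\cP}\val_K\big(U_\rho\Psi(y)\big)\le B+4\Lambda\sqrt{\Adv_{4D}(\cP)}\,\big(\delta^{1/4}+(m+1)\e\big).
\]
\end{theorem}

For the sharp thresholds we use it in the following form.

\begin{corollary}\label{cor:sharp}
For all $\rho,\alpha\in(0,1)$ there is $\beta>0$ such that the following holds for all large $N$. Let $\Psi$ have degree at most $\alpha N/4$. Suppose that the size of $K$, the advantage $\Adv_{\alpha N}(\cP)$, and all products $\norm{\Psi(y)}\,\norm v$ with $v\in K$ are at most $e^{\beta N}$. If $\val_K(\Psi(y))>B$ with probability at most $e^{-\alpha N}$ for uniform $y$, then
\[
\E_{y\sim\cP}\val_K\big(U_\rho\Psi(y)\big)\le B+1 .
\]
\end{corollary}

\begin{proof}
Let $\beta'$ be given by Theorem~\ref{thm:main} for $\rho$ and $\alpha/4$, and put $\beta=\min(\alpha,\beta')/10$. Rescale $K$ and $\Psi$ in opposite directions so that $K$ lies in the unit ball and $\Lambda\le e^{\beta N}$. Apply Theorem~\ref{thm:transfer} with $D=\alpha N/4$ and $\e=(m+1)e^{-\beta'N}$. The error term is at most $4e^{3\beta N/2}(e^{-\alpha N/4}+4e^{(2\beta-\beta')N})=o(1)$.
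\end{proof}

\section{Sums of squares from heavy noise}\label{sec:heavy}

In this section we prove Theorem~\ref{thm:heavy}. We first treat one coordinate and then tensorize.

\subsection{A two-point inequality}

\begin{lemma}\label{lem:twopoint}
Let $y$ be a sign of mean $\theta\in(-1,1)$, and let $z$ be an $\eta$-correlated copy of $y$. Let $w\ge1$, $0<\tau\le1/2$ and $p=1+\tau$, and assume $\eta^2\le\tau/(512w^2)$. Put $\chi(y)=(y-\theta)/\sqrt{1-\theta^2}$ and $e(y)=(1,\chi(y)/\sqrt w)^\top$. For all positive semidefinite $m\times m$ matrices $\Sigma_1,\Sigma_{-1}$ there is a positive semidefinite $2m\times2m$ matrix $\Sigma'$ with
\[
(e(y)\otimes\Id)^\top\,\Sigma'\,(e(y)\otimes\Id)=\E[\Sigma_z\mid y]
\qquad\text{and}\qquad
\tr(\Sigma')^p\le\E\tr\Sigma_z^p .
\]
\end{lemma}

\begin{proof}
Let $S(y)$ be the positive semidefinite square root of $\E[\Sigma_z\mid y]$. Expand it as $S(y)=S_0+\chi(y)S_1$. Then
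\[
S_1=\tfrac12\sqrt{1-\theta^2}\,\Delta,\qquad\text{where }\Delta=S(1)-S(-1).
\]
Let $V$ be the $2m\times m$ matrix with blocks $S_0$ and $\sqrt w\,S_1$, and set $\Sigma'=VV^\top$. The first identity holds by construction.

Put $A=\E\Sigma_z=\E S(y)^2=S_0^2+S_1^2$ and $Y=(w-1)S_1^2$. The nonzero eigenvalues of $\Sigma'$ are those of $V^\top V=A+Y$. It remains to prove
\begin{equation}\label{eq:goal}
\tr(A+Y)^p-\tr A^p\ \le\ \E\tr\Sigma_z^p-\tr A^p .
\end{equation}
Both sides are continuous in $\Sigma_{\pm1}$, so we may assume these matrices are positive definite.

Put $C=(\Sigma_1-\Sigma_{-1})/4$, $A_t=A+tC$ and $f(t)=\tr A_t^p$. Then
\[
\Sigma_z=A_{2(z-\eta\theta)},\qquad S(y)^2=A_{2\eta(y-\theta)} .
\]
Since $\eta\le1/32$, the interval between the two values of $2(z-\eta\theta)$ contains $[-1,1]$, and $A_t\succ0$ on it. From $A_t=2A-A_{-t}$ and $A_t=(A+A_{2t})/2$ we get
\begin{equation}\label{eq:compare}
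A_t\preceq2A\quad(|t|\le1),\qquad A_t\succeq A/2\quad(|t|\le1/2).
\end{equation}

\emph{The second derivative.} We have $f'(t)=p\tr(A_t^\tau C)$ and $x^\tau=c_\tau\int_0^\infty\big(\frac1s-\frac1{x+s}\big)s^\tau\,ds$ for a constant $c_\tau>0$. Hence
\[
f''(t)=p\,c_\tau\int_0^\infty\tr\big(C(A_t+s)^{-1}C(A_t+s)^{-1}\big)\,s^\tau\,ds\ \ge0 .
\]
The map $R\mapsto\tr(CRCR)$ is monotone on positive semidefinite matrices. So \eqref{eq:compare} gives
\begin{equation}\label{eq:hessian}
f''(t)\ge f''(0)/4\quad(|t|\le1),\qquad f''(t)\le4f''(0)\quad(|t|\le1/2).
\end{equation}
Write $C$ in an eigenbasis of $A_t$, with eigenvalues $\lambda_a$. By the mean value theorem,
\begin{equation}\label{eq:eigen}
f''(t)=p\sum_{a,b}C_{ab}^2\,\frac{\lambda_a^\tau-\lambda_b^\tau}{\lambda_a-\lambda_b}\ \ge\ p\tau\sum_{a,b}C_{ab}^2\max(\lambda_a,\lambda_b)^{\tau-1},
\end{equation}
where the quotient is a derivative if $\lambda_a=\lambda_b$.

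\emph{The right side of \eqref{eq:goal}.} By \eqref{eq:hessian}, $f(t)-f(0)-tf'(0)\ge f''(0)/8$ at $t=\pm1$. By convexity the same holds for $|t|\ge1$. The variable $2(z-\eta\theta)$ has mean zero and absolute value at least $1$. So the right side of \eqref{eq:goal} is at least $f''(0)/8$.

\emph{The left side of \eqref{eq:goal}.} Let $X_t$ be the derivative of $A_t^{1/2}$. It solves $A_t^{1/2}X_t+X_tA_t^{1/2}=C$, so in an eigenbasis of $A_t$ its entries are $C_{ab}/(\sqrt{\lambda_a}+\sqrt{\lambda_b})$. For $|t|\le1/2$, the bounds \eqref{eq:compare}--\eqref{eq:eigen} give
\[
\normf{A^{\tau/2}X_t}^2\le2\tr(A_t^\tau X_t^2)
=2\sum_{a,b}\frac{\lambda_a^\tau\,C_{ab}^2}{(\sqrt{\lambda_a}+\sqrt{\lambda_b})^2}
\le\frac{2f''(t)}{p\tau}\le\frac{8f''(0)}{p\tau}.
\]
The matrix $\Delta$ is the integral of $X_t$ over a subinterval of $[-1/2,1/2]$ of length $4\eta$. Therefore
\[
\tr(A^\tau\Delta^2)=\normf{A^{\tau/2}\Delta}^2\le\frac{128\,\eta^2f''(0)}{p\tau}.
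\]
Moreover $\Delta^2\preceq2S(1)^2+2S(-1)^2\preceq8A$. It follows that $Y\preceq w\Delta^2/4$ and $A+Y\preceq2wA$. By convexity of $t\mapsto\tr(A+tY)^p$, the left side of \eqref{eq:goal} is at most
\[
p\tr\big((A+Y)^\tau Y\big)\le p\cdot2w\cdot\frac w4\tr(A^\tau\Delta^2)\le\frac{64w^2\eta^2}{\tau}f''(0)\le\frac{f''(0)}8 .\qedhere
\]
\end{proof}

\subsection{Tensorization and truncation}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Take $w=7e^2/\kappa$, $\tau=1/\log(e^2N/D)$ and $p=1+\tau$. Each $\eta_j$ then satisfies the hypothesis of Lemma~\ref{lem:twopoint}. Let $y\sim\mu$, and let $z$ be its noisy copy. The coordinates of $z$ are independent. Put $e_j=(1,\chi_j(y)/\sqrt w)^\top$ and $E_j=e_j\otimes\cdots\otimes e_1\otimes\Id_m$.

For $j=0,\dots,N$ we construct positive semidefinite matrices $\Sigma^{(j)}(z_{>j})$ of order $2^jm$ such that
\[
E_j^\top\,\Sigma^{(j)}(z_{>j})\,E_j=\E\big[Q(z)\mid y_{\le j},z_{>j}\big]
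\qquad\text{and}\qquad
\E\tr\big(\Sigma^{(j)}(z_{>j})\big)^p\le1 .
\]
We start with $\Sigma^{(0)}=Q$. For the step from $j-1$ to $j$, fix $z_{>j}$ and apply Lemma~\ref{lem:twopoint} to the two matrices $\Sigma^{(j-1)}(\pm1,z_{>j})$. The identity is preserved by linearity. The inequality is preserved by averaging over $z_{>j}$.

The final matrix $\Sigma=\Sigma^{(N)}$ has $m\times m$ blocks indexed by pairs of subsets of $[N]$. Write $\Sigma=VV^\top$, and let $V_S$ be the block of rows of $V$ indexed by $S$. Then
\[
F(y)=\sum_Sw^{-|S|/2}\chi_S(y)V_S\qquad\text{satisfies}\qquad F(y)F(y)^\top=U_\eta Q(y).
\]
In particular $\normf{F(y)}\le1$ for every $y$.

Let $F_k$ be the part of $F$ with $|S|=k$, and let $\Pi_k$ project onto the corresponding blocks. For $k>D$, H\"older's inequality and $\tr\Sigma^p\le1$ give
\[
\norm{F_k}_{2,\mu}^2=w^{-k}\tr(\Pi_k\Sigma)\le w^{-k}\Big(m\binom Nk\Big)^{\tau/p}\le m\,w^{-k}\Big(\frac{eN}{k}\Big)^{\tau k}\le m\Big(\frac ew\Big)^k .
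\]
By hypercontractivity (Fact~\ref{fact:hyper}), $\norm{F_k}_{8,\mu}^2\le(7/\kappa)^k\,m\,(e/w)^k=me^{-k}$.

Let $L=\sum_{k\le D}F_k$ and $H=F-L$. Summing over $k>D$ gives $\norm H_{8,\mu}\le3\sqrt m\,e^{-D/2}$. Since $FF^\top-LL^\top=FH^\top+HF^\top-HH^\top$, we obtain
\[
\norm{U_\eta Q-LL^\top}_{4,\mu}\le2\norm H_{8,\mu}+\norm H_{8,\mu}^2\le15\,m\,e^{-D/2}.
\]
Finally, by Cauchy--Schwarz and Parseval,
\[
\normf{L(y)}^2\le\norm F_{2,\mu}^2\sum_{|S|\le D}\chi_S(y)^2\le\Big(\frac{eN}{\kappa D}\Big)^D.\qedhere
\]
\end{proof}

\section{From heavy noise to arbitrarily small noise}\label{sec:small}

In this section we prove Theorem~\ref{thm:main}. Fix $\rho,\alpha\in(0,1)$ and put $\kappa=(1-\rho)/8$.

\subsection{The schedule of degrees}

Choose $0<\alpha_1\le\alpha/2$ so small that $\log(1/\alpha_1)\ge\max\{8,\log(e/\kappa)\}$. For $r\ge1$ define
\[
\ell_r=\log\frac1{\alpha_r},\qquad
\alpha_{r+1}=\frac{\alpha_r}{200\,\ell_r},\qquad
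h_r=\alpha_r\ell_r,\qquad
\eta_r^2=\frac{10^{-7}\kappa^2}{\ell_r+2}.
\]
None of these numbers depends on $N$ or $m$.

\begin{lemma}\label{lem:schedule}
We have $h_{r+1}\le\alpha_r/100$ for all $r$, and $\sum_r\eta_r^2=\infty$.
\end{lemma}

\begin{proof}
Since $\ell_r\ge8$, we have $\ell_{r+1}=\ell_r+\log(200\ell_r)\le2\ell_r$. This gives the first claim. By concavity of $\log\log$,
\[
\log\log\ell_{r+1}-\log\log\ell_r\le\frac{\log(200\ell_r)}{\ell_r\log\ell_r}\le\frac4{\ell_r}.
\]
The left side telescopes and $\ell_r\to\infty$. Hence $\sum_r1/\ell_r$ diverges, and so does $\sum_r\eta_r^2$.
\end{proof}

\subsection{Simulating small noise by weak observations}

Let $y\in\cube$ be uniform, and put $\rho'=(1+\rho)/2$. We generate observations $z^1,z^2,\ldots\in\cube$, independently across coordinates. Let $\theta_{r,j}=\E[y_j\mid z^{\le r}]$, with $\theta_{0,j}=0$. Coordinate $j$ is \emph{active} in round $r$ if $|\theta_{r-1,j}|<\rho'$. In that case $z^r_j$ is a fresh $\eta_r$-correlated copy of $y_j$. Otherwise $z^r_j$ is a fresh uniform sign, that is, a $0$-correlated copy.

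\begin{lemma}\label{lem:observe}
For every $r$ and every value of $z^{\le r}$, the conditional law of $y$ is a $\kappa$-balanced product distribution. Moreover, there is $R=R(\rho,\alpha)$ such that, for every admissible $Q$, there are matrices $\tilde Q(z^{\le R})\succeq0$ of trace at most $1$ with
\[
\E\big[\tilde Q(z^{\le R})\mid y\big]=U_\rho Q(y).
\]
\end{lemma}

\begin{proof}
The conditional law is a product because the coordinates evolve independently. Fix a coordinate and drop its index. In an inactive round $\theta$ does not change. In an active round, write $\theta=\theta_{r-1}$, $\eta=\eta_r$ and $z=z^r$. Bayes' rule gives $\theta_r=(\theta+\eta z)/(1+\eta\theta z)$, and hence
\[
1\pm\theta_r=\frac{(1\pm\theta)(1\pm\eta z)}{1+\eta\theta z}\ge\frac{1-\rho'}2=2\kappa,
\qquad
|\theta_r-\theta|=\frac{\eta(1-\theta^2)}{1+\eta\theta z}\ge2\kappa\eta .
\]
The first inequality shows that the conditional law is $\kappa$-balanced.

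If $|\theta_R|<\rho'$, the coordinate was active in all $R$ rounds. The sequence $\theta_r$ is a martingale, so
\[
1\ge\E\theta_R^2=\sum_{r\le R}\E(\theta_r-\theta_{r-1})^2\ge4\kappa^2\,\Prob\big(|\theta_R|<\rho'\big)\sum_{r\le R}\eta_r^2 .
\]
By Lemma~\ref{lem:schedule} this probability tends to $0$ as $R$ grows. We can therefore fix $R$ such that $\rho'':=\E|\theta_R|\ge\rho$.

Let $s_j$ be the sign of $\theta_{R,j}$, with ties broken by a fair coin. Then $\E[s_jy_j]=\rho''$. Negating $y$ and all the observations preserves their joint law and negates $\theta_R$. So the probability that $s_j=y_j$ does not depend on $y_j$. Given $y$, the $s_j$ are thus independent $\rho''$-correlated copies of the $y_j$. We take $\tilde Q(z^{\le R})=\E[U_{\rho/\rho''}Q(s)\mid z^{\le R}]$.
\end{proof}

\subsection{Removing one observation}

A \emph{stage-$r$ factor} assigns to every value of $z^{\le r}$ a matrix polynomial $L_r(z^{\le r};y)$ in $y$ with $m$ rows, such that
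\[
\deg L_r\le2\alpha_{r+1}N
\qquad\text{and}\qquad
\max_y\normf{L_r(z^{\le r};y)}^2\le B_r:=e^{3h_{r+1}N}.
\]

\begin{lemma}\label{lem:remove}
For every stage-$r$ factor $L_r$ with $r\ge1$ there is a stage-$(r-1)$ factor $L_{r-1}$ such that
\[
\Big(\E\big\lVert\E[L_rL_r^\top\mid y,z^{<r}]-L_{r-1}L_{r-1}^\top\big\rVert_{\mathrm F}^4\Big)^{1/4}\le15\,m\,e^{-\alpha_rN/4}.
\]
\end{lemma}

\begin{proof}
Fix $z^{<r}$, and let $\mu$ be the conditional law of $y$. It suffices to prove the bound under $\mu$. Given $z^{<r}$ and $y$, the string $z^r$ is a noisy copy of $y$. Its correlation vector $\eta\in\{0,\eta_r\}^N$ depends only on $z^{<r}$.

Let $u(y)$ be the vector of multilinear monomials of degree at most $2\alpha_{r+1}N$. Its dimension $M$ satisfies
\[
\norm{u(y)}^2=M\le\Big(\frac e{2\alpha_{r+1}}\Big)^{2\alpha_{r+1}N}\le B_r .
\]
Write $L_r=(u(y)\otimes\Id)^\top C(z^r)$, where $C(z^r)$ stacks the coefficients of $L_r$. The Gram matrix $G(z^r)=C(z^r)C(z^r)^\top$ is positive semidefinite of order $mM$. By Parseval's identity for the uniform distribution, its trace is at most $B_r$. Furthermore,
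\[
\E[L_rL_r^\top\mid y,z^{<r}]=(u(y)\otimes\Id)^\top\,U_\eta G(y)\,(u(y)\otimes\Id).
\]

Apply Theorem~\ref{thm:heavy} to $G/B_r$, with the distribution $\mu$ and $D=\alpha_rN$. Its hypotheses hold by Lemma~\ref{lem:observe} and the definition of $\eta_r$. After rescaling we obtain a matrix polynomial $P$ of degree at most $\alpha_rN$ with
\[
\norm{U_\eta G-PP^\top}_{4,\mu}\le15\,mM\,B_r\,e^{-\alpha_rN/2},
\qquad
\normf{P(y)}^2\le B_r\Big(\frac e{\kappa\alpha_r}\Big)^{\alpha_rN}\le B_r\,e^{2h_rN}.
\]

Set $L_{r-1}(z^{<r};y)=(u(y)\otimes\Id)^\top P(y)$. Its degree is at most $(2\alpha_{r+1}+\alpha_r)N\le2\alpha_rN$. By Lemma~\ref{lem:schedule},
\[
\normf{L_{r-1}}^2\le MB_r\,e^{2h_rN}\le e^{(6h_{r+1}+2h_r)N}\le B_{r-1}.
\]
So $L_{r-1}$ is a stage-$(r-1)$ factor. Multiplying on both sides by $u(y)\otimes\Id$ increases the Frobenius norm by a factor of at most $M$. The error is therefore at most
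\[
15\,mM^2B_r\,e^{-\alpha_rN/2}\le15\,m\,e^{(9h_{r+1}-\alpha_r/2)N}\le15\,m\,e^{-\alpha_rN/4}.\qedhere
\]
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R$ and $\tilde Q$ from Lemma~\ref{lem:observe}. The matrix $L_R=\tilde Q(z^{\le R})^{1/2}$ does not depend on $y$ and has Frobenius norm at most $1$. It is thus a stage-$R$ factor. Apply Lemma~\ref{lem:remove} for $r=R,\dots,1$. The result $L_0$ is a polynomial in $y$ alone, of degree at most $2\alpha_1N\le\alpha N$.

Put $F_r(y)=\E[L_rL_r^\top\mid y]$. Then $F_R=U_\rho Q$ and $F_0=L_0L_0^\top$. The difference $F_r-F_{r-1}$ is the conditional expectation, given $y$, of the error in Lemma~\ref{lem:remove}. By Jensen's inequality and the triangle inequality,
\[
\norm{U_\rho Q-L_0L_0^\top}_4\le\sum_{r=1}^R15\,m\,e^{-\alpha_rN/4}\le15R\,m\,e^{-\alpha_RN/4}.
\]
The theorem follows with $\beta=\alpha_R/5$.
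\end{proof}

\section{From sums of squares to relaxations}\label{sec:transfer}

In this section we prove Theorem~\ref{thm:transfer}. The first two steps are the usual factorization of a lift \cite{GPT13} and a version of the rescaling in \cite{BDP15}.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
All values of $\val_K(\Psi)$ and $\val_K(U_\rho\Psi)$ lie in $[-\Lambda,\Lambda]$. Since $\delta<1$, we have $B\ge-\Lambda$. If $B>\Lambda$ there is nothing to prove, so assume $|B|\le\Lambda$. Choose any points $v_u\in K$, one for each $u\in\cube$. It suffices to bound $\E_{\cP}\iprod{U_\rho\Psi(y),v_y}$.

\emph{Normalizing the lift.} Write $K=\{\mathcal A(X):X\in\cL,\ X\succeq0\}$, with $\mathcal A$ an affine map and $\cL$ an affine space. Append to all matrices of $\cL$ a diagonal entry equal to $1$. Their order is now at most $m+1$, and on $\cL$ the constant function $1$ has the form $\tr(Q_1X)$ with $Q_1\succeq0$.

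Choose preimages $X_u\succeq0$ of the points $v_u$. Restrict $\cL$ to the matrices supported on the sum of the ranges of the $X_u$. This can only shrink $K$, and it keeps every $v_u$. The convex hull of the $X_u$ now contains a positive definite matrix. Take a matrix of largest determinant in this hull, and apply a congruence that makes it the identity. First-order optimality gives $\tr(X_u-\Id)\le0$. Hence $\normf{X_u}\le\tr X_u\le m+1$.

\emph{The certificates.} Call $y$ \emph{good} if $\val_K(\Psi(y))\le B$, and \emph{bad} otherwise. The identity is strictly feasible, so strong duality holds and the dual optimum is attained. For good $y$ we add a nonnegative multiple of $Q_1$ to the optimal dual matrix and obtain $Q(y)\succeq0$ with
\[
B-\iprod{\Psi(y),\mathcal A(X)}=\tr(Q(y)X)\qquad\text{for all }X\in\cL .
\]
Taking $X=\Id$ shows that $\tr Q(y)\le2\Lambda$. For bad $y$ put $Q(y)=0$. By hypothesis there is $L$ of degree at most $D$ with $\norm{U_\rho Q-LL^\top}_4\le2\Lambda\e$.

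\emph{Changing the distribution.} Let $\one_{\rm bad}$ indicate the bad strings. Define the vectors
\[
\varphi_u=\Big(1,\ v_u,\ \frac{X_u}{m+1}\Big),
\qquad
Z=\Big(B\,U_\rho\one_{\rm bad},\ \ -U_\rho(\one_{\rm bad}\Psi),\ \ (m+1)(U_\rho Q-LL^\top)\Big).
\]
We have $\norm{\varphi_u}\le\sqrt3$. Since $U_\rho$ is a contraction on $L^4$, we also have $\norm Z_4\le2\Lambda(\delta^{1/4}+(m+1)\e)$. For all $u$ and $y$,
\begin{equation}\label{eq:identity}
\iprod{Z(y),\varphi_u}=B-\iprod{U_\rho\Psi(y),v_u}-\tr\big(L(y)L(y)^\top X_u\big).
\end{equation}
For fixed $u$, the right side has degree at most $2D$ in $y$. Let $\Pi$ be the orthogonal projection onto the span of the $\varphi_u$. The vector $\Pi Z(y)$ is a linear function of the inner products in \eqref{eq:identity}, so it also has degree at most $2D$. Therefore
\[
\E_{\cP}\norm{\Pi Z(y)}^2\le\Adv_{4D}(\cP)\,\norm{\Pi Z}_4^2\le\Adv_{4D}(\cP)\,\norm Z_4^2 .
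\]
The trace in \eqref{eq:identity} is nonnegative. Setting $u=y$ gives $\iprod{U_\rho\Psi(y),v_y}\le B+\sqrt3\,\norm{\Pi Z(y)}$. We conclude by taking the expectation under $\cP$ and applying Cauchy--Schwarz.
\end{proof}

\section{Lower bounds at spectral thresholds}\label{sec:apps}

\subsection{Bounding the advantage}

Our planted distributions have a common form. The string $y$ is divided into blocks. A hidden variable $x$ is drawn first. Given $x$, the blocks are independent, and block $j$ has density $1+\psi_{j,x}$ with respect to the uniform distribution.

The density of $\cP$ is then $\sum_S\E_x\prod_{j\in S}\psi_{j,x}$. These terms are mutually orthogonal, and those with $|S|>D$ are orthogonal to all polynomials of degree at most $D$. Let $x'$ be an independent copy of $x$, and let $e_k$ be the $k$-th elementary symmetric polynomial. We obtain
\begin{equation}\label{eq:adv}
\Adv_D(\cP)^2\le\sum_{k\le D}\ \E_{x,x'}e_k(s),
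\qquad\text{where } s_j=\E_y[\psi_{j,x}\psi_{j,x'}].
\end{equation}
The densities will depend on side information that is independent across blocks and independent of $x$. Since $e_k$ is multilinear, averaging \eqref{eq:adv} over the side information replaces each $s_j$ by its mean $\bar s_j=\bar s_j(x,x')$.

The next lemma separates small and large overlaps, as is usual in low-degree calculations \cite{KWB22}.

\begin{lemma}\label{lem:local}
Let $\omega$ be the average of $n$ independent copies of a fixed bounded random vector with mean zero and identity covariance. Let $\bar s_j$ be real random variables. Suppose that there are constants $C,\zeta>0$ and $0\le\vartheta<1$ such that $\sum_j|\bar s_j|\le Cn$ always, and
\[
\Big|\sum_j\bar s_j\Big|+\frac12\sum_j\bar s_j^2\le\frac{\vartheta n\norm\omega^2}2+C\qquad\text{whenever }\norm\omega\le\zeta .
\]
Then there is a constant $\alpha_0>0$ with $\sum_{k\le\alpha_0n}\E|e_k(\bar s)|=O(n)$.
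\end{lemma}

\begin{proof}
Fix $\vartheta'\in(\vartheta,1)$. Apply Bernstein's inequality along the directions of a sufficiently fine finite net. This gives constants $C'$ and $0<\zeta'\le\zeta$ with
\[
\Prob(\norm\omega\ge t)\le C'e^{-\vartheta'nt^2/2}\qquad(0\le t\le\zeta').
\]
For real $s$ and complex $z$ with $|z|=1$, we have $|1+zs|^2\le\exp(2s\operatorname{Re}z+s^2)$. By Cauchy's estimate,
\[
|e_k(\bar s)|\le\max_{|z|=1}\prod_j|1+z\bar s_j|\le\exp\Big(\Big|\sum_j\bar s_j\Big|+\frac12\sum_j\bar s_j^2\Big).
\]
Integrating the tail bound shows that the event $\norm\omega\le\zeta'$ contributes $O(1)$ to $\E|e_k(\bar s)|$, uniformly in $k$.

On the complementary event we use $|e_k(\bar s)|\le(Cn)^k/k!\le(eC/\alpha_0)^{\alpha_0n}$, which holds for $k\le\alpha_0n$ and $\alpha_0\le C$. This event has probability at most $C'e^{-\vartheta'n\zeta'^2/2}$. Its contribution is also $O(1)$ when $\alpha_0$ is small enough.
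\end{proof}

\subsection{The stochastic block model}

\begin{proof}[Proof of Theorem~\ref{thm:ks}]
\emph{Encoding.} Choose an integer $b\ge1$ so large that $\gamma=2^{-b}$ satisfies $\gamma\max\Gamma\le1$ and $d'\lambda^2<1$, where $d'=d/(1-\gamma)$. Draw $H\sim G(n,d/(\gamma n))$. Give each edge $e$ of $H$ a block $y_e\in\{\pm1\}^b$, so that $N=b|E(H)|$. Let $G(y)$ consist of the edges whose block is all ones. For uniform $y$, the unconditional law of $G(y)$ is $G(n,d/n)$. The objective $\Psi(y)=\one_{G(y)}$ has degree at most $rb$.

Define $\cP_H$ by drawing labels $x$ independently of $H$. The block of $e=uv$ is then all ones with probability $\gamma\Gamma_{x_ux_v}$, and is otherwise uniform among the other values. For $y\sim\cP_H$, the unconditional law of $G(y)$ is the block model.

\emph{The advantage.} We have $\psi_{uv,x}=(\Gamma_{x_ux_v}-1)\psi$, where $\psi$ equals $1$ on the all-ones block and $-\gamma/(1-\gamma)$ elsewhere. Thus $\E\psi^2=\gamma/(1-\gamma)$. Set $s_{uv}=0$ for pairs outside $H$. Averaging over $H$ gives
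\[
\bar s_{uv}=\frac{d'}n(\Gamma_{x_ux_v}-1)(\Gamma_{x'_ux'_v}-1).
\]
In particular $\sum|\bar s_{uv}|=O(n)$ and $\sum\bar s_{uv}^2=O(1)$.

Write $\Gamma_{aa'}-1=\sum_{i<q}\lambda_i\phi_i(a)\phi_i(a')$, where the $\phi_i$ are orthonormal and centered in $L^2(\pi)$ and $|\lambda_i|\le\lambda$. Put $\omega_{ij}=\frac1n\sum_u\phi_i(x_u)\phi_j(x'_u)$. The summands are independent bounded centered vectors with identity covariance, and
\[
\Big|\sum_{u<v}\bar s_{uv}\Big|=\frac{d'n}2\Big|\sum_{i,j}\lambda_i\lambda_j\omega_{ij}^2\Big|+O(1)\le\frac{d'\lambda^2\,n\norm\omega^2}2+O(1).
\]
By \eqref{eq:adv} and Lemma~\ref{lem:local}, $\E_H\Adv_{\alpha_0n}(\cP_H)^2=O(n)$. Hence $\Adv_{\alpha_0n}(\cP_H)\le n$ with high probability.

\emph{Typical supergraphs.} For $e\in E(H)$, let $t_e\ge1$ count the members of $\cF_r$ that lie in $H$ and contain $e$. Put $Z=\sum_et_e^2$. Up to a constant factor, $Z$ is at most the number of connected subgraphs of $H$ with at most $2r$ edges. So $\E Z=O(n)$.

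Call $H$ \emph{typical} if $Z\le C_1n$, if $|E(H)|$ is within a factor $2$ of its mean, and if $\Adv_{\alpha_0n}(\cP_H)\le n$. By Markov's inequality, $H$ is atypical with probability $O(1/C_1)+o(1)$. For every $y$,
\[
|\val_K(\Psi(y))|\le\sum_et_e\le\sqrt{|E(H)|\,Z}.
\]
By H\"older's inequality, atypical $H$ contribute at most $O(n)\Prob(H\text{ atypical})^{1/4}$ in absolute value to each expectation in the theorem. Fix $C_1$ so large that this is at most $\e n/8$.

\emph{Comparison for typical $H$.} Put $B=\E_y\val_K(\Psi(y))+\e n/4$, with $y$ uniform. Changing the block $y_e$ changes the value by at most $t_e$. By the bounded differences inequality (Fact~\ref{fact:conc}), the value exceeds $B$ with probability at most $\exp(-\e^2n/(8C_1))$.

Each coordinate of $\Psi$ lies in $\{0,1\}$ and depends on at most $rb$ bits. At most $Z$ coordinates are not identically zero. Hence, for every $y$,
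\[
\big|\val_K(U_\rho\Psi(y))-\val_K(\Psi(y))\big|\le rb(1-\rho)C_1n .
\]
Fix $\rho<1$ so that the right side is at most $\e n/4$.

Since $N=\Theta(n)$, we can fix $\alpha>0$ with $\alpha N\le\min\{\alpha_0,\e^2/(8C_1)\}\,n$ for all typical $H$. The advantage and the norms of $\Psi(y)$ and of the points of $K$ are polynomial in $n$. So Corollary~\ref{cor:sharp} applies when $c$ is small enough, and gives
\[
\E_{y\sim\cP_H}\val_K(\Psi(y))\le\E_y\val_K(\Psi(y))+\frac{\e n}2+1 .
\]
Averaging over $H$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
We use Theorem~\ref{thm:ks} with $r=1$, and we rescale $\e$ at the end. One edge changes the value by at most $1$. By the Efron--Stein inequality, the value on $G(n,d/n)$ has variance $O(n)$. It is thus within $o(n)$ of its mean with high probability. Below, $\tilde{\mathbb E}$ ranges over pseudo-expectations of degree $c'n$, with $c'$ so small that the size bound holds.

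For Max-$q$-Cut, take $\pi$ uniform and $\Gamma_{ab}=\frac q{q-1}\one[a\ne b]$. Then $\lambda=1/(q-1)$, so $d\lambda^2<1$. Let $K$ consist of the vectors $(\tilde{\mathbb E}\,\one[x_u\ne x_v])_{uv}$. On the block model the value equals the number of edges, whose mean is the same as in $G(n,d/n)$. The claim follows.

For independent sets, fix $0<s<1/(1+\sqrt d)$. Take $\pi=(s,1-s)$, $\Gamma_{11}=0$, $\Gamma_{12}=1/(1-s)$ and $\Gamma_{22}=(1-2s)/(1-s)^2$. Then $\lambda=s/(1-s)$, so $d\lambda^2<1$. Let $K$ consist of the vectors $(-\tilde{\mathbb E}\,x_ux_v)_{uv}$, for pseudo-expectations on $\{0,1\}^n$ with $\sum_u\tilde{\mathbb E}\,x_u\ge(s-\e)n$. The first community is an independent set, so the mean value on the block model is $-o(n)$. Hence, with high probability over $G(n,d/n)$, some such $\tilde{\mathbb E}$ satisfies $\sum_{uv\in E(G)}\tilde{\mathbb E}\,x_ux_v\le2\e n$.

We now enforce the edge constraints exactly. Fix a constant $\Delta$ such that, with high probability, at most $\e n$ vertices have degree above $\Delta$. Put $x'_u=0$ for these vertices and $x'_u=x_u\prod_{v\sim u}(1-x_v)$ for the others. On the cube, the $x'_u$ are Boolean and $x'_ux'_v=0$ for every edge. Substitution therefore gives a feasible pseudo-expectation of degree $\Omega(n)$. For a vertex of degree at most $\Delta$, the inequality $x'_u\ge x_u-\sum_{v\sim u}x_ux_v$ involves at most $\Delta+1$ variables, so $\tilde{\mathbb E}$ respects it. The resulting value is at least $(s-6\e)n$.
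\end{proof}

\subsection{The Sherrington--Kirkpatrick model}

As in \cite{BKW20,MRX20}, we first show that the relaxation finds a Boolean vector nearly orthogonal to almost $n$ Gaussian vectors. We intersect $K$ with the set of positive semidefinite matrices with unit diagonal. This adds at most $n$ to its size and can only lower its values.

\begin{lemma}\label{lem:wishart}
For all $\zeta,\e'\in(0,1)$ there is $c>0$ with the following property. Let $K$ be a set of positive semidefinite $n\times n$ matrices with unit diagonal that has size at most $e^{cn}$ and contains $xx^\top$ for all $x\in\{\pm1\}^n$. Let $M=\lfloor(1-\zeta)n\rfloor$, and let $g_1,\dots,g_M\sim N(0,\Id_n)$ be independent. Then with high probability
\[
f:=\inf_{X\in K}\frac1n\sum_{i\le M}g_i^\top Xg_i<9\e'n .
\]
\end{lemma}

\begin{proof}
Every $X\in K$ has spectral norm at most $n$. So $\sqrt f$ is a $1$-Lipschitz function of $(g_1,\dots,g_M)$. By Gaussian concentration, it suffices to show that its median is at most $2\sqrt{\e'n}$ for large $n$. Suppose otherwise. Then
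\begin{equation}\label{eq:tail}
\Prob(f<\e'n)\le e^{-\e'n/2}.
\end{equation}

\emph{Encoding.} For $J=2^b$ and $\xi\sim N(0,\Id_J)$, put $\nu=\E\min_k\xi_k^2$. Fix $b$ so large that $\nu\le\e'/8$ and $(1-\zeta)J/(J-1)<1$. Then fix $\rho<1$ with $bJ(1-\rho)\le\e'/8$.

Draw independent candidates $g_{i,k}\sim N(0,\Id_n)$ for $i\le M$ and $k\in\{\pm1\}^b$. A string $y$ of $N=bM$ bits selects the vectors $g_i=g_{i,y_i}$. For uniform $y$ they have the law in the lemma. The objective
\[
\Psi(y)=-\frac1n\sum_ig_{i,y_i}g_{i,y_i}^\top
\]
has degree at most $b$, and $\val_K(\Psi(y))=-f$. Under $\cP$, we draw $x\in\{\pm1\}^n$ uniformly and let $y_i$ be the index $k$ that minimizes $|\iprod{g_{i,k},x}|$.

\emph{The advantage.} Here $1+s_i$ equals $J$ if $x$ and $x'$ select the same candidate, and $0$ otherwise. Put $\omega=\iprod{x,x'}/n$. The vectors $\xi=(\iprod{g_{i,k},x}/\sqrt n)_k$ and $\xi'=(\iprod{g_{i,k},x'}/\sqrt n)_k$ are standard Gaussian with correlation $\omega$. By symmetry,
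\[
\bar s_i=\E[h(\xi)h(\xi')]-1,\qquad\text{where }h(\xi)=J\cdot\one\big[\,|\xi_1|=\min_k|\xi_k|\,\big].
\]
The function $h$ has mean $1$ and second moment $J$, and it is even in each coordinate. Its Hermite coefficient on $(\xi_1^2-1)/\sqrt2$ is $-(1-\nu)/\sqrt2$. By symmetry $\E[h(\xi)\norm\xi^2]=J$, so the coefficient on each other $(\xi_k^2-1)/\sqrt2$ is $(1-\nu)/(\sqrt2(J-1))$. The squares of these coefficients sum to at most $J/(2(J-1))$. All other nonconstant terms have even degree at least $4$. Hence
\[
0\le\bar s_i\le\frac{J}{J-1}\cdot\frac{\omega^2}2+J\omega^4 .
\]
Since $(1-\zeta)J/(J-1)<1$, Lemma~\ref{lem:local} applies. So $\Adv_{\alpha_0n}(\cP)\le n$ with high probability over the candidates.

\emph{The planted value.} Since $xx^\top\in K$, we have $\E_{\cP}\val_K(U_\rho\Psi)\ge-Y$, where $Y=-\E_{x}\iprod{U_\rho\Psi(y),xx^\top}\ge0$ is a function of the candidates. The noise alters a given block with probability at most $b(1-\rho)$. An unaltered block contributes $\min_k\xi_k^2$ to $Y$, and an altered one at most $\norm\xi^2$. Hence $\E Y\le n(\nu+bJ(1-\rho))\le\e'n/4$. With probability at least $1/2$ we therefore have $Y\le\e'n/2$.

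\emph{Contradiction.} By \eqref{eq:tail} and Markov's inequality, with high probability over the candidates,
\[
\Prob_y\big(\val_K(\Psi(y))>-\e'n\big)\le e^{-\e'n/4}.
\]
Also with high probability, all $\normf{\Psi(y)}$ are polynomial in $n$. Fix candidates with all these properties. Apply Corollary~\ref{cor:sharp} with $B=-\e'n$ and $\alpha=\min\{\alpha_0,\e'/4\}/b$. For small $c$ it gives $-\e'n/2\le-\e'n+1$, which is false for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sk}]
We may assume $\e<1$. By Fact~\ref{fact:rmt} there is $\zeta>0$ such that, with $M=\lfloor(1-\zeta)n\rfloor$, the following holds with high probability. The top $n-M$ eigenvalues of $W$ exceed $2-\e/2$, and all its eigenvalues exceed $-3$. If $\Pi$ projects onto the bottom $M$ eigenvectors, then
\[
W\succeq(2-\e/2)\Id-5\Pi .
\]
The range of $\Pi$ is a uniformly random subspace. We may therefore couple $W$ with independent Gaussian vectors $g_1,\dots,g_M$ that span it. By Fact~\ref{fact:rmt}, $\sum_ig_ig_i^\top\succeq\sigma n\Pi$ with high probability, for a constant $\sigma=\sigma(\zeta)\in(0,1)$.

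Apply Lemma~\ref{lem:wishart} with $\e'=\sigma\e/90$. It gives $X\in K$ with $\iprod{\Pi,X}\le9\e'n/\sigma=\e n/10$. Since $X\succeq0$ and $\tr X=n$, we conclude that $\iprod{W,X}\ge(2-\e)n$.
\end{proof}

\subsection{Overcomplete order-3 tensors}

Here logarithmic losses are acceptable, and one application of Theorem~\ref{thm:heavy} suffices.

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Intersect $K$ with the unit Frobenius ball. Its size becomes $m'\le m+d^3+1\le3m^3$. Put $D=C_0\log m$ for a large absolute constant $C_0$. If $D>n$, the claimed bound is negative for large $d$, while $\val_K\ge0$. So assume $D\le n$.

\emph{Encoding.} Draw independent $g_i\sim N(0,\Id_d)$ and put $a_i=g_i/\norm{g_i}$. For uniform $y\in\{\pm1\}^n$, the tensor $\Psi(y)=\sum_iy_ia_i^{\otimes3}$ has the law of $\mathbf T$. Its Frobenius norm is at most $n$.

Consider the odd function
\[
h(t)=\tfrac16\big(e^{1/2}\sin t-\tfrac12e^2\sin2t\big).
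\]
It satisfies $|h|\le1$. For $\xi\sim N(0,1)$ we have $\E[\xi\sin s\xi]=se^{-s^2/2}$ and $\E[(\xi^3-3\xi)\sin s\xi]=-s^3e^{-s^2/2}$. Hence $\E[\xi h(\xi)]=0$ and $\E[\xi^3h(\xi)]=1/2$. Under $\cP$, we draw a uniform unit vector $x$ and then independent signs $y_i$ of mean $\gamma\,h(\iprod{g_i,x})$, where
\[
\gamma^2=\frac{d^{3/2}}{60\,n\sqrt D}\le1 .
\]

\emph{The advantage.} The Hermite expansion of $h$ starts in degree $3$. So $|\bar s_i|\le\gamma^2|\iprod{x,x'}|^3$. We also have $\E|\iprod{x,x'}|^j\le(j/d)^{j/2}$. By \eqref{eq:adv},
\[
\E_g\Adv_{4D}(\cP)^2\le1+\sum_{1\le k\le4D}\Big(\frac{en\gamma^2}k\Big)^k\Big(\frac{3k}d\Big)^{3k/2}\le1+\sum_{k\ge1}2^{-k}=2 .
\]
Thus $\Adv_{4D}(\cP)\le d$ with high probability over the $g_i$.

\emph{The planted value.} With high probability, $\norm{g_i}=(1+o(1))\sqrt d$ for all $i$. As a function of $x$, the variable $\sqrt d\iprod{a_i,x}$ converges to $N(0,1)$ with bounded moments, and $h$ is bounded and Lipschitz. Hence
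\[
\E_xh(\iprod{g_i,x})\iprod{a_i,x}^3=\big(\tfrac12+o(1)\big)d^{-3/2},
\]
uniformly in $i$. Since $U_\rho\Psi=\rho\Psi$ and $x^{\otimes3}\in K$, we get
\begin{equation}\label{eq:planted}
\E_{\cP}\val_K(U_\rho\Psi)\ge\frac{\rho\gamma n}{4d^{3/2}} .
\end{equation}

\emph{Concentration.} View $a_i^{\otimes3}$ as a unit vector in $\R^{d^3}$. The matrix $\E\,a_i^{\otimes3}(a_i^{\otimes3})^\top$ is a sum over the $15$ pairings of six indices, divided by $d(d+2)(d+4)$. Each pairing gives a matrix of spectral norm at most $d$. So the mean of $\sum_ia_i^{\otimes3}(a_i^{\otimes3})^\top$ has spectral norm at most $15n/d^2\le15$. By Fact~\ref{fact:rmt}, the sum itself has spectral norm $O(\log d)$ with high probability.

It follows that the convex function $y\mapsto\val_K(\Psi(y))$ is $O(\sqrt{\log d})$-Lipschitz on $\R^n$. Let $v_0$ be its median for uniform $y$. By Talagrand's inequality (Fact~\ref{fact:conc}), there is $t=O(\log d)$ such that it differs from $v_0$ by more than $t$ with probability at most $d^{-12}$.

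\emph{Conclusion.} Apply Theorem~\ref{thm:heavy} with $\kappa=1/2$ and $\rho^2=10^{-7}/(4\log(e^2n))$. Then apply Theorem~\ref{thm:transfer} with $B=v_0+t$ and $\Lambda=n$. Its error term is at most
\[
4n\sqrt d\,\big(d^{-3}+15(m'+1)^2e^{-D/2}\big),
\]
which is below $1$ when $C_0$ and $d$ are large. By \eqref{eq:planted}, with high probability
\[
\val_K(\mathbf T)\ge v_0-t\ge\frac{\rho\gamma n}{4d^{3/2}}-2t-1 .
\]
Substituting $\rho$, $\gamma$ and $D$ gives the stated bound.
\end{proof}

\begin{thebibliography}{HKPRSS17}
\small

\bibitem[AS18]{AS18} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm.\ Pure Appl.\ Math.}, 2018.

\bibitem[BDP15]{BDP15} J.~Bri\"et, D.~Dadush and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math.\ Program.}, 2015.

\bibitem[BI26]{BI26} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.

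\bibitem[BKM19]{BKM19} J.~Banks, R.~Kleinberg and C.~Moore. The Lov\'asz theta function for random regular graphs and community detection in the hard regime. \emph{SIAM J.\ Comput.}, 2019.

\bibitem[BKW20]{BKW20} A.~Bandeira, D.~Kunisky and A.~Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BLM15]{BLM15} C.~Bordenave, M.~Lelarge and L.~Massouli\'e. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. \emph{FOCS}, 2015.

\bibitem[BMR21]{BMR21} J.~Banks, S.~Mohanty and P.~Raghavendra. Local statistics, semidefinite programming, and community detection. \emph{SODA}, 2021.

\bibitem[BR19]{BR19} J.~Brown-Cohen and P.~Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911, 2019.

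\bibitem[BRW08]{BRW08} A.~Ben-Aroya, O.~Regev and R.~de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. \emph{FOCS}, 2008.

\bibitem[BS10]{BS10} Z.~Bai and J.~Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.

\bibitem[DdL$^+$22]{DLST22} J.~Ding, T.~d'Orsi, C.-H.~Liu, D.~Steurer and S.~Tiegel. Fast algorithm for overcomplete order-3 tensor decomposition. \emph{COLT}, 2022. arXiv:2202.06442.

\bibitem[DdNS21]{DDNS21} J.~Ding, T.~d'Orsi, R.~Nasser and D.~Steurer. Robust recovery for stochastic block models. \emph{FOCS}, 2021.

\bibitem[DKMZ11]{DKMZ11} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys.\ Rev.\ E}, 2011.

\bibitem[Eld13]{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom.\ Funct.\ Anal.}, 2013.

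\bibitem[GJJ$^+$20]{GJJPR20} M.~Ghosh, F.~Jeronimo, C.~Jones, A.~Potechin and G.~Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS}, 2020.

\bibitem[GM15]{GM15} R.~Ge and T.~Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. \emph{APPROX/RANDOM}, 2015.

\bibitem[GPT13]{GPT13} J.~Gouveia, P.~Parrilo and R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Math.\ Oper.\ Res.}, 2013.

\bibitem[HKP$^+$17]{HKPRSS17} S.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm and D.~Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.

\bibitem[HS17]{HS17} S.~Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.

\bibitem[HSSS16]{HSSS16} S.~Hopkins, T.~Schramm, J.~Shi and D.~Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. \emph{STOC}, 2016.

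\bibitem[JMX26]{JMX26} A.~V.~Jha, D.~Mazzali and J.~Xu. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768, 2026.

\bibitem[KB21]{KB21} D.~Kunisky and A.~Bandeira. A tight degree 4 sum-of-squares lower bound for the Sherrington--Kirkpatrick Hamiltonian. \emph{Math.\ Program.}, 2021.

\bibitem[KL26]{KL26} P.~Kothari and A.~Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem[KPX24]{KPX24} P.~Kothari, A.~Potechin and J.~Xu. Sum-of-squares lower bounds for independent set on ultra-sparse random graphs. \emph{STOC}, 2024.

\bibitem[KWB22]{KWB22} D.~Kunisky, A.~Wein and A.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}, Springer, 2022.

\bibitem[LRS15]{LRS15} J.~Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.

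\bibitem[Mao26]{Mao26} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

\bibitem[MRX20]{MRX20} S.~Mohanty, P.~Raghavendra and J.~Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. \emph{STOC}, 2020.

\bibitem[MS16]{MS16} A.~Montanari and S.~Sen. Semidefinite programs on sparse random graphs and their application to community detection. \emph{STOC}, 2016.

\bibitem[MSS16]{MSS16} T.~Ma, J.~Shi and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Ope26]{OAI26} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 2012.

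\bibitem[Wei23]{Wein23} A.~Wein. Average-case complexity of tensor decomposition for low-degree polynomials. \emph{STOC}, 2023.

\end{thebibliography}

\appendix
\section{Concentration bounds}\label{sec:facts}

\begin{fact}[Hypercontractivity, {\cite[Chapter 10]{OD14}}]\label{fact:hyper}
If $\mu$ is a $\kappa$-balanced product distribution and $F$ has degree at most $k$, then $\norm F_{8,\mu}\le(7/\kappa)^{k/2}\norm F_{2,\mu}$.
\end{fact}

The cited statement is for scalar functions. It extends to matrices because $\norm F_{8,\mu}^2\le\sum_{a,b}\norm{F_{ab}}_{8,\mu}^2$, by the triangle inequality in $L^4(\mu)$.

\begin{fact}[See \cite{BLM13}]\label{fact:conc}
Let $t>0$.
\begin{enumerate}
\item (Bernstein.) The average of $n$ independent centered variables of variance $1$, each bounded by $C$ in absolute value, is at least $t$ with probability at most $\exp(-nt^2/(2+2Ct/3))$.
\item (Bounded differences.) Let $f$ be a function of independent variables that changes by at most $t_j$ when variable $j$ changes. Then $\Prob(f>\E f+t)\le\exp(-2t^2/\sum_jt_j^2)$.
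\item (Gaussian concentration.) A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the lower tail.
\item (Talagrand.) A convex $\sigma$-Lipschitz function on $\R^n$, evaluated at uniform signs, differs from its median by more than $t$ with probability at most $4e^{-t^2/(16\sigma^2)}$.
\end{enumerate}
\end{fact}

\begin{fact}[Random matrices, \cite{BS10,Tro12}]\label{fact:rmt}
\leavevmode
\begin{enumerate}
\item The empirical spectrum of $W$ converges in probability to the semicircle law on $[-2,2]$, and its extreme eigenvalues converge to $\pm2$.
\item If $M/n\to1-\zeta\in(0,1)$, the least singular value of an $M\times n$ standard Gaussian matrix, divided by $\sqrt n$, converges in probability to $1-\sqrt{1-\zeta}$.
\item Consider a sum of independent positive semidefinite $k\times k$ matrices of spectral norm at most $1$, whose mean has spectral norm at most $a$. For $t\ge a$, the sum has spectral norm at least $t$ with probability at most $k(ea/t)^t$.
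\end{enumerate}
\end{fact}

\end{document}
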